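\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\calS}{\mathcal S}
\newcommand{\calX}{\mathcal X}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\CLAW}{\texttt{CLAW}}
\newcommand{\JUMP}{\texttt{JUMP}}
\newcommand{\BLINQ}{\texttt{BLINQ}}
\newcommand{\UCRL}{\texttt{UCRL2}}

\title{Instance-Optimal Learning of Whittle Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
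We determine how fast the Whittle indices of an unknown arm can be learned from one trajectory. Charles-Rebuff\'e, Gast and Gaujal obtained an error of order $1/\sqrt T$ after $T$ steps for indexable arms that are communicating and unichain. We remove the unichain assumption and find the best constant. On every communicating indexable arm, our algorithm \CLAW{} has error at most $(\sigma_*+o(1))\sqrt{2\log(1/\delta)/T}$ with probability $1-\delta$, as $\delta\to0$ and $T/\log(1/\delta)\to\infty$. Here $\sigma_*$ is the value of an explicit convex program. This follows from a finite-time bound with polynomial burn-in time and lower-order term. The algorithm also returns certified confidence intervals and needs no prior knowledge of the transitions. We prove that $\sigma_*$ is optimal among all adaptive exploration rules: for certified intervals in all cases, and for point estimates whenever the indices are finite and distinct. Uniform exploration, which the earlier algorithm uses, can need exponentially more samples.
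\end{abstract}

\section{Introduction}

A restless bandit problem asks how to share a scarce resource among independent Markov decision processes (MDPs), called arms. Scheduling, maintenance and healthcare supply many examples \cite{nino23}. The standard heuristic is due to Whittle \cite{whittle}. Under a monotonicity condition called indexability, it gives a priority, the \emph{Whittle index}, to each state of each arm, and it serves the arms of highest priority. Under a further stability condition, this rule is optimal in the limit of many arms \cite{weber}.

The indices of an arm depend on that arm alone, and they can be computed in at most cubic time when its transitions are known \cite{nino20,ggk}. We consider a learner who does not know the transitions. The learner controls one trajectory of the arm for $T$ steps and must then estimate all the indices.

Our starting point is the algorithm \BLINQ{} of Charles-Rebuff\'e, Gast and Gaujal \cite{blinq}. It plays uniformly random actions and computes generalized indices of the empirical model. Their main theorem states that, for an indexable, communicating and unichain arm, the error is $O(\sqrt{\log(1/\delta)/T})$ with probability $1-\delta$ after a burn-in time. The constants involve a maximum over all $2^S$ policies, where $S$ is the number of states, and the mixing time of uniform exploration. No lower bound is given. The authors ask for a better exploration rule, for a way to learn the constants, and for an extension to multichain arms.

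We answer these three questions in the pure exploration setting. To each communicating indexable arm we attach a statistical complexity $\sigma_*$ and a condition number $\Gamma$ (Section~\ref{sec:constants}). Our algorithm \CLAW{} (\textbf{C}ertified \textbf{L}earning with \textbf{A}daptive \textbf{W}eights) satisfies the following, where $\ell=\log(16S^2/\delta)$ and $c$ is an absolute constant. If $T\ge\Gamma^c\ell$, then with probability at least $1-\delta$ all finite indices $\lambda_s$ are estimated with
\begin{equation}\label{eq:intro}
|\hat\lambda_s-\lambda_s|\le\sigma_*\sqrt{2\ell/T}+\Gamma^c(\ell/T)^{3/5}.
\end{equation}
A matching lower bound shows that, when $\sigma_*>0$, the number of steps needed to certify the finite indices to precision $\varepsilon$ is
\[
(1+o(1))\,\frac{2\sigma_*^2\log(1/\delta)}{\varepsilon^2}\qquad\text{as }\varepsilon,\delta\to0 .
\]

\paragraph{Related work.}
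Most methods for learning Whittle indices are model-free. Avrachenkov and Borkar \cite{ab} prove convergence of a two-timescale $Q$-learning scheme, and Xiong and Li \cite{xiong} give a finite-time analysis of a neural variant. Model-based methods have been studied for regret \cite{am,wang}, and Wu, Zurek, Wang and Xie \cite{wu} study the sample complexity of weakly coupled MDPs. For the accuracy of the indices themselves, \cite{blinq} is the closest work and the strongest that we know. We know of no earlier lower bound, optimal exploration rule or multichain guarantee for this problem.

Several of our tools come from other estimation problems. Choosing an exploration rule by optimizing a variance criterion over invariant measures is due to Tarbouriech and Lazaric \cite{tl} for state means, to Zhu, Dong and Lam \cite{zdl} for discounted $Q$-values, and to Glynn, Johari and Rasouli \cite{gjr} for the difference of two average rewards. Our program for $\sigma_*$ is the analogue for indices of the program in \cite{gjr}, whose guarantees are asymptotic. The same constraint set appears in best policy identification \cite{agp}. Instance-dependent lower bounds and confidence regions for discounted values are developed in \cite{kxwj1,kxwj2}. Boone and Tuynman \cite{bt} show that optimal policies of a communicating MDP can be certified exactly when the Bellman optimal policy is unique. They also handle ties with a vanishing tolerance, as we do. Our final estimate is a one-step estimator in the sense of Le Cam \cite[Section~5.7]{vdv}. Our lower bound uses the change of measure of Lai and Robbins \cite{lr}, in the form suited to problems with several correct answers \cite{dk,gk}.

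\paragraph{Contributions.}
First, we show that the policies which define the indices of a communicating indexable arm are always unichain, even if the arm is not. Second, we recover these policies from an inexact and possibly non-indexable model with at most $2(S+1)$ linear programs (Theorem~\ref{th:jump}). The corresponding routine of \cite{blinq} is bounded there by $2^S$ pivots. Third, we prove \eqref{eq:intro}, together with confidence intervals computed from the data (Theorem~\ref{th:main}, the main result). Fourth, we prove that $\sigma_*$ is optimal (Theorem~\ref{th:lower}). Finally, we exhibit unichain arms on which \CLAW{} needs polynomially many steps, while every estimator based on uniform exploration needs exponentially many (Theorem~\ref{th:example}).

\paragraph{Roadmap.}
Section~\ref{sec:model} fixes the definitions. Section~\ref{sec:geometry} describes communicating indexable arms and defines $\sigma_*$ and $\Gamma$. Section~\ref{sec:jump} presents the index computation and Section~\ref{sec:claw} the learning algorithm. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:example} makes the comparison with uniform exploration. The more routine proofs are in the appendices.

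\section{Definition of Whittle indices}\label{sec:model}

\subsection{Communicating arms}

An arm $\M$ has states $\calS=\{0,\dots,S-1\}$, with $S\ge2$, and two actions, $0$ (passive) and $1$ (active). Each pair $x=(s,a)\in\calX:=\calS\times\{0,1\}$ has a reward $r_x\in[0,1]$ and a transition law $P_x$, written as a row vector. As in \cite{blinq}, the rewards are known and the kernel $P$ is not. For kernels we put $\|P-Q\|=\max_x\|P_x-Q_x\|_1$. For column vectors $\|\cdot\|$ is the supremum norm, and for matrices it is the induced norm.

A policy is identified with its set $\pi\subseteq\calS$ of active states, and $\pi(s)\in\{0,1\}$ is its action in $s$. It is \emph{unichain} if its transition matrix $P^\pi$ has a single recurrent class. An arm is unichain if all its policies are, and multichain otherwise.

We only assume that $\M$ is \emph{communicating}. This means that its diameter $D$, the maximum over $s\ne s'$ of the least expected time to go from $s$ to $s'$, is finite. The set of \emph{invariant measures} is
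\[
\Omega(P)=\Big\{\omega\text{ probability on }\calX:\ \sum_x\omega(x)P_x(s)=\omega(s,0)+\omega(s,1)\text{ for all }s\Big\}.
\]
For any rewards, the optimal gain (long-run average reward) is $\max_{\omega\in\Omega(P)}\sum_x\omega(x)r_x$ \cite{puterman}. The \emph{policy of} a positive $\omega$ plays $a$ in $s$ with probability proportional to $\omega(s,a)$. We use two consequences of the definition of $D$.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} For $\emptyset\ne A\subsetneq\calS$, some $x\in A\times\{0,1\}$ has $P_x(A^c)\ge1/D$. Otherwise leaving $A$ would take more than $D$ steps on average.
\item\label{D2} If the reward is the indicator of one pair, the optimal gain is at least $1/(D+1)\ge1/(2D)$: play this pair and return as fast as possible. Averaging over the pairs gives $\omega^\circ\in\Omega(P)$ with all entries at least $1/(4SD)$.
\end{enumerate}

\subsection{Bellman optimal policies and margins}

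For a penalty $\lambda\in\mathbb R$, let $r_{s,a}(\lambda)=r_{s,a}-\lambda a$. For a communicating arm the Bellman equation
\begin{equation}\label{eq:bellman}
g+b_s=\max_{a}\{r_{s,a}(\lambda)+P_{s,a}b\}\qquad(s\in\calS)
\end{equation}
has a solution, and in every solution $g$ is the optimal gain \cite[Chapters 8 and 9]{puterman}. A policy is \emph{greedy} for $b$ if it attains all the maxima. It is \emph{Bellman optimal} (BO) at $\lambda$ if it is greedy for some solution $b$.

Let $A^\pi=I-P^\pi+\one e_0^\top$, where $e_0$ is the indicator of state $0$. Multiplying by a stationary law shows that $A^\pi h=0$ if and only if $h=P^\pi h$ and $h_0=0$. Hence $A^\pi$ is invertible exactly when $\pi$ is unichain. In that case put
\[
G^\pi=(A^\pi)^{-1},\qquad b^\pi(\lambda)=G^\pi\big(r_{s,\pi(s)}(\lambda)\big)_{s\in\calS}.
\]
Then $b^\pi(\lambda)$ is a bias of $\pi$, and the gain of $\pi$ is $b^\pi_0(\lambda)$. Since $G^\pi\one=\one$, we have $\|G^\pi\|\ge1$. Write $x_s=(s,\pi(s))$ and $\bar x_s=(s,1-\pi(s))$. The \emph{margin} of $\pi$ in $s$ is
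\[
\Delta^\pi_s(\lambda)=r_{x_s}(\lambda)-r_{\bar x_s}(\lambda)+(P_{x_s}-P_{\bar x_s})b^\pi(\lambda).
\]
Up to sign, this is the activation advantage of \cite{ggk,blinq}. It is affine in $\lambda$, and we call its slope $w^\pi_s$. If all margins are nonnegative, then $b^\pi(\lambda)$ solves \eqref{eq:bellman} and $\pi$ is BO. We denote by $I(\pi)$ the open interval of penalties at which all margins of $\pi$ are positive.

\subsection{Indexability}

We use the same definition as \cite{ggk,blinq}.

\begin{definition}
An arm is \emph{indexable} if $\pi\supseteq\pi'$ whenever $\pi$ is BO at $\lambda$, $\pi'$ is BO at $\lambda'$ and $\lambda<\lambda'$. Equivalently \cite[Lemma 1]{ggk}, each state has a \emph{Whittle index} $\lambda_s\in[-\infty,+\infty]$ such that $s$ belongs to every BO policy at $\lambda<\lambda_s$ and to none at $\lambda>\lambda_s$.
\end{definition}

Infinite indices can occur for multichain arms. For an indexable arm, let $\mu_1<\dots<\mu_K$ be the distinct finite indices, let $\mu_0=-\infty$ and $\mu_{K+1}=+\infty$, and let $\pi_k=\{s:\lambda_s>\mu_k\}$ for $0\le k\le K$. Thus $K=S$ means that the indices are finite and distinct.

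\section{Geometry of communicating indexable arms}\label{sec:geometry}

\subsection{The optimal policies are unichain}

The first lemma belongs to the classical theory of \eqref{eq:bellman} \cite{sf}, and the ``if'' part of (ii) is in \cite[Lemma 2]{ggk}. We give a direct proof.

\begin{lemma}\label{lem:unique}
Let $\M$ be communicating and fix $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item If all greedy policies of a solution $b$ of \eqref{eq:bellman} are unichain, then $b$ is the only solution up to an additive constant.
\item A policy $\pi$ is the unique BO policy if and only if it is unichain and $\lambda\in I(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a solution $b$ and $x=(s,a)$, define the slack $d_b(x)=g+b_s-r_x(\lambda)-P_xb\ge0$.

(i) Let $b'$ be another solution, let $h=b'-b$, and let $\pi,\pi'$ be greedy for $b,b'$. We have $h_s-P_xh=d_{b'}(x)-d_b(x)$. If $s$ minimizes $h$ and $a=\pi(s)$, the left side is nonpositive and the right side is nonnegative. So $\arg\min h$ is closed under $\pi$. If $s$ maximizes $h$ and $a=\pi'(s)$, the signs are reversed. So $\arg\max h$ is closed under $\pi'$, and $d_b(x)=0$ for these pairs. The policy that follows $\pi'$ on $\arg\max h$ and $\pi$ elsewhere is therefore greedy for $b$. It has two disjoint closed sets unless $h$ is constant.

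(ii) If $\pi$ is unichain and $\lambda\in I(\pi)$, apply (i) to $b^\pi(\lambda)$. Conversely, let $\pi$ be the unique BO policy, greedy for $b$. Then $d_b(\bar x_s)>0$ for all $s$. Suppose that $\pi$ is not unichain, and take a nonconstant $h=P^\pi h$. Replacing $b$ by $b+th$ keeps the slack of each $x_s$ at zero and decreases that of $\bar x_s$ by $t(P_{\bar x_s}h-h_s)$. By \ref{D1} applied to $\arg\min h$, one of these rates is positive. At the first $t>0$ at which the slack of some $\bar x_s$ vanishes, $b+th$ is a solution with two greedy policies. This is a contradiction. So $\pi$ is unichain, and $\Delta_s^\pi(\lambda)=d_b(\bar x_s)>0$.
\end{proof}

For $1\le k\le K$ we look at the two policies adjacent to $\mu_k$. The \emph{label} $j=(k,-,s)$ refers to state $s$ under $\pi_{k-1}$, and $j=(k,+,s)$ refers to state $s$ under $\pi_k$. The next lemma shows that these policies are unichain, so each label has a margin $\Delta_j$ and a slope $w_j$. A label is \emph{critical} if $\Delta_j(\mu_k)=0$. Let $B_k^\pm$ be the set of critical labels of the form $(k,\pm,s)$.

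\begin{lemma}\label{lem:structure}
Let $\M$ be communicating and indexable. Then each $\pi_k$ is unichain, $I(\pi_k)=(\mu_k,\mu_{k+1})$, and $K\ge1$. Both $\pi_{k-1}$ and $\pi_k$ are BO at $\mu_k$. The sets $B_k^-$ and $B_k^+$ are nonempty and involve only states of index $\mu_k$. Finally, $w_j<0$ on $B_k^-$ and $w_j>0$ on $B_k^+$.
\end{lemma}

\begin{proof}
On $(\mu_k,\mu_{k+1})$ every BO policy equals $\pi_k$. By Lemma~\ref{lem:unique}, $\pi_k$ is unichain and $I(\pi_k)$ contains this interval. The sets $I(\pi_k)$ are open and disjoint, so equality holds. If $K=0$, the optimal gain would be affine on $\mathbb R$, which is impossible because it is at least $\max(0,-\lambda)$.

At a finite endpoint of $I(\pi_k)$, all margins of $\pi_k$ are nonnegative and at least one vanishes. The signs of the slopes follow from positivity inside the interval. If a margin vanishes in $s$, switching the action in $s$ gives another BO policy at this endpoint, which must therefore equal $\lambda_s$.
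\end{proof}

\subsection{Perturbation of the margins}

For a unichain policy $\pi$, a state $s$ and a pair $x=(y,a)$, define
\[
u^\pi_s(x)=\one\{x=x_s\}-\one\{x=\bar x_s\}+\one\{a=\pi(y)\}\big[(P_{x_s}-P_{\bar x_s})G^\pi\big]_y,
\qquad f^\pi_{s,x}(\lambda)=u^\pi_s(x)\,b^\pi(\lambda).
\]
The vector $f^\pi_{s,x}(\lambda)\in\mathbb R^S$ is the gradient of the margin with respect to $P_x$. The next lemma makes this quantitative. It is proved in Appendix~\ref{app:perturb}.

\begin{lemma}\label{lem:perturb}
Let $P,Q$ be any kernels, let $\pi$ be unichain for $P$ with $\|G^\pi\|\le H$, and let $\|Q-P\|\le\epsilon\le1/(2H)$. Fix $s$ and $\lambda$, drop $\pi,s,\lambda$ from the notation, and use primes for quantities computed with $Q$. Then $\pi$ is unichain for $Q$, $\|G'\|\le2H$, and:
\begin{enumerate}[label=(\roman*)]
\item $|w|\le3H$, $\|f_x\|\le4H^2(1+|\lambda|)$, and $f_x$ is $4H^2$-Lipschitz in $\lambda$;
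\item $|\Delta'-\Delta|\le6H^2(1+|\lambda|)\epsilon$, $\ |w'-w|\le6H^2\epsilon$, and $\|f_x'-f_x\|\le18H^3(1+|\lambda|)\epsilon$;
\item $\big|\Delta'-\Delta-\sum_x(Q_x-P_x)f_x\big|\le6H^3(1+|\lambda|)\epsilon^2$.
\end{enumerate}
\end{lemma}

Write $\Var_p(f)$ for the variance of $f_y$ when $y$ has law $p$. We will use the elementary bounds
\begin{equation}\label{eq:var}
|\Var_p(f)-\Var_q(f)|\le3\|p-q\|_1\|f\|^2,\qquad|\Var_p(f)-\Var_p(f')|\le\|f-f'\|\,\|f+f'\|.
\end{equation}

\subsection{The case of distinct Whittle indices}

An indexable arm can be a limit of non-indexable arms, but a unichain arm with distinct indices stays indexable under small perturbations of the same support \cite{blinq}. Part (ii) below extends the second fact to communicating arms and to all small perturbations. The proof is in Appendix~\ref{app:distinct}.

\begin{lemma}\label{lem:distinct}
Let $\M$ be communicating.
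\begin{enumerate}[label=(\roman*)]
\item Let $\calS=\pi_0\supset\dots\supset\pi_S=\emptyset$ be any unichain policies with $\pi_{k-1}\setminus\pi_k=\{s_k\}$, and let $\mu_1<\dots<\mu_S$ be any reals. Suppose that $\Delta_s^{\pi_{k-1}}(\mu_k)$ is zero for $s=s_k$ and positive otherwise. Then $\M$ is indexable, $\lambda_{s_k}=\mu_k$, and $\pi_{k-1}$ and $\pi_k$ have the same margins at $\mu_k$.
\item If $\M$ is indexable with $K=S$, then every kernel $Q$ close enough to $P$ is communicating and indexable, with the same policies $\pi_k$. Its $k$-th index is the common root of the two margins, computed with $Q$, whose labels are in $B_k^-\cup B_k^+$.
\end{enumerate}
\end{lemma}

\subsection{The two constants}\label{sec:constants}

Let $\M$ be communicating and indexable. For $j=(k,\pm,s)$, let $f_{j,x}$ be the corresponding gradient at $\lambda=\mu_k$, and let $v_j(x)=\Var_{P_x}(f_{j,x})$. For numbers $a_j$ indexed by the critical labels, put
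\[
\Phi[a_j]=\max_{1\le k\le K}\ \frac12\Big(\max_{j\in B_k^-}a_j+\max_{j\in B_k^+}a_j\Big).
\]
The map $\Phi$ is monotone, subadditive and positively homogeneous, and $\Phi[1]=1$.

\begin{definition}\label{def:sigma}
For $\omega\in(0,\infty)^\calX$ and a critical label $j$, let
\[
\sigma_j(\omega)=\frac1{|w_j|}\Big(\sum_x\frac{v_j(x)}{\omega(x)}\Big)^{1/2},\qquad
\sigma(\omega)=\Phi[\sigma_j(\omega)],\qquad
\sigma_*=\inf_{\omega\in\Omega(P),\ \omega>0}\sigma(\omega).
\]
\end{definition}

To first order, $\sigma_j(\omega)/\sqrt T$ is the standard deviation of the root of $\Delta_j$ when each $P_x$ is estimated from $T\omega(x)$ samples. Each $\sigma_j$ is the Euclidean norm of a vector of nonnegative convex functions of $\omega$, so $\sigma$ is convex.

\begin{definition}
The condition number $\Gamma$ is the least number such that:
\begin{itemize}
\item $S$, $D$, $\|G^{\pi_k}\|$ ($0\le k\le K$) and $1+|\mu_k|$ ($1\le k\le K$) are at most $\Gamma$;
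\item the gaps $\mu_{k+1}-\mu_k$, the numbers $|w_j|$ for critical $j$, and the numbers $\Delta_j(\mu_k)$ for non-critical $j=(k,\pm,s)$ are at least $1/\Gamma$.
\end{itemize}
\end{definition}

By Lemma~\ref{lem:structure}, $2\le\Gamma<\infty$. Besides the diameter, $\Gamma$ involves only the $K+1\le S+1$ optimal policies.

\section{\JUMP: an index computing algorithm for inexact models}\label{sec:jump}

\subsection{High level description}

Near a tie between indices, the BO policy of an estimated model may change many times and may be multichain. \JUMP{} does not follow these changes. When the current policy stops being optimal, it raises the penalty by a small amount $\gamma$ and solves the model again.

It uses a subroutine $\mathtt{Solve}(Q,\lambda)$, which returns the unique BO policy of a communicating kernel $Q$ if there is one, and fails otherwise. Two linear programs suffice. First maximize $\sum_x\omega(x)r_x(\lambda)$ over $\Omega(Q)$. Call the value $g$, and pick a state $y$ of positive mass under the maximizer. Then minimize $\sum_sb_s$ subject to $b_y=0$ and $g+b_s\ge r_{s,a}(\lambda)+Q_{s,a}b$ for all $(s,a)$. Take a greedy policy for the minimizer, and return it if it passes the test of Lemma~\ref{lem:unique}(ii).

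To check this, suppose that $\pi$ is the unique BO policy, and compute all quantities with $Q$. Every $\omega\in\Omega(Q)$ satisfies $g-\sum_x\omega(x)r_x(\lambda)=\sum_s\omega(\bar x_s)\Delta^\pi_s(\lambda)$. So the maximizer is the stationary law of $\pi$, and $y$ is recurrent. For a feasible $b$, the vector $h=b-b^\pi$ satisfies $h\ge Q^\pi h$, so $\arg\min h$ is closed under $\pi$ and contains $y$. Hence $b^\pi-b^\pi_y\one$ is the least feasible point, and $\pi$ is returned.

In what follows, a tilde marks a quantity computed with the input kernel $\tilde P$.

\begin{algo}[$\JUMP(\tilde P,\gamma)$]
Fail if $\tilde P$ is not communicating or if a call to $\mathtt{Solve}$ fails.
\begin{enumerate}
\item Set $k=0$ and $\tilde\pi_0=\mathtt{Solve}(\tilde P,-1/\gamma)$.
\item If $\sup\tilde I(\tilde\pi_k)\ge1/\gamma$, return $\tilde\pi_0,\dots,\tilde\pi_k$ and $\tilde\mu_1,\dots,\tilde\mu_k$.
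\item Set $\tilde\mu_{k+1}=\sup\tilde I(\tilde\pi_k)$ and $\tilde\pi_{k+1}=\mathtt{Solve}(\tilde P,\tilde\mu_{k+1}+\gamma)$. Fail unless $\tilde\pi_{k+1}\subsetneq\tilde\pi_k$. Increase $k$ by one and go to step 2.
\end{enumerate}
\end{algo}

On any input, \JUMP{} solves at most $2(S+1)$ linear programs, each with $O(S)$ variables and constraints.

\subsection{Linear convergence of \JUMP}

\begin{theorem}\label{th:jump}
Let $\M$ be communicating and indexable. Suppose that $0<\gamma\le1/(2\Gamma)$, $0<\epsilon\le\gamma/(26\Gamma^4)$ and $\|\tilde P-P\|\le\epsilon$. Then $\JUMP(\tilde P,\gamma)$ returns exactly $\pi_0,\dots,\pi_K$, and $|\tilde\mu_k-\mu_k|\le13\Gamma^4\epsilon$ for $1\le k\le K$.
\end{theorem}

The kernel $\tilde P$ need not be indexable, be unichain, or have the same support as $P$.

\begin{proof}
By \ref{D1} and $\epsilon<1/D$, no proper set of states is closed for $\tilde P$, so $\tilde P$ is communicating. By Lemma~\ref{lem:perturb}, each $\pi_k$ is unichain for $\tilde P$. Put $\xi=13\Gamma^4\epsilon\le\gamma/2$.

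Let $\lambda\in I(\pi_k)$ be at distance $d$ from the nearest endpoint. A margin of $\pi_k$ is affine and positive on $I(\pi_k)\neq\mathbb R$, so its infimum there is its value at a finite endpoint. Either this value is at least $1/\Gamma$, or it is zero and the slope is at least $1/\Gamma$ in absolute value. Thus $\Delta^{\pi_k}_s(\lambda)\ge\min(d,1)/\Gamma$.

By Lemma~\ref{lem:perturb}(ii), replacing $P$ by $\tilde P$ changes a margin by at most $12\Gamma^3\epsilon<\xi/\Gamma$ at penalties within distance $1$ of a finite index. It changes it by at most $12\Gamma^2\epsilon/\gamma<1/\Gamma$ on all of $[-1/\gamma,1/\gamma]$. Therefore
\begin{equation}\label{eq:interval}
\tilde I(\pi_k)\supseteq[\mu_k+\xi,\mu_{k+1}-\xi]\cap[-1/\gamma,1/\gamma].
\end{equation}
For $k<K$ and $j\in B_{k+1}^-$ we have $\Delta_j(\mu_{k+1}+\xi)\le-\xi/\Gamma$, so $\mu_{k+1}+\xi\notin\tilde I(\pi_k)$. Hence $|\sup\tilde I(\pi_k)-\mu_{k+1}|\le\xi$.

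Since $1/\gamma\ge2\Gamma$, \eqref{eq:interval} gives $\tilde\pi_0=\pi_0$. Suppose that $\tilde\pi_k=\pi_k$ with $k<K$. The algorithm does not stop, and its next query lies in $[\mu_{k+1}+\gamma/2,\mu_{k+1}+3\gamma/2]$. The gaps are at least $2\gamma$, so \eqref{eq:interval} gives $\tilde\pi_{k+1}=\pi_{k+1}$. Finally $1/\gamma\in\tilde I(\pi_K)$, so the algorithm stops at $k=K$.
\end{proof}

\section{\CLAW: learning Whittle indices at the optimal rate}\label{sec:claw}

\subsection{Learning model}

We use the navigating model of \cite{blinq}. The initial state is arbitrary. At each of $T$ steps the learner sees the state $S_t$ and chooses an action $A_t$, possibly at random and as a function of the past. The next state has law $P_{X_t}$, where $X_t=(S_t,A_t)$. At the end the learner outputs estimates $\hat\lambda_s$ and a certificate.

\begin{definition}
A \emph{certificate} is a finite set of claims $(\pi,\lambda)$. A claim is \emph{true} if $\pi$ is the unique BO policy at $\lambda$. A learner is \emph{$\delta$-sound} if, on every communicating arm, all its claims are true with probability at least $1-\delta$.
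\end{definition}

Soundness does not presuppose indexability, which a learner cannot check at a tie. Given a certificate, let $L_s$ be the largest penalty among its claims with $s\in\pi$, and $U_s$ the smallest among its claims with $s\notin\pi$. The default values are $-\infty$ and $+\infty$. If the arm is indexable and the claims are true, then $\lambda_s\in[L_s,U_s]$ for all $s$. The \emph{radius} of the certificate is
\[
\rad=\max_{s:\ |\lambda_s|<\infty}(U_s-L_s)/2 .
\]

\subsection{Pseudocode}

For a budget $T$, a level $\delta\in(0,1)$ and $\eta\in[\delta,1)$, put
\[
\ell_\eta=\log\frac{16S^2}\eta,\qquad z_\eta=\sqrt{\frac{2\ell_\eta}T},\qquad\ell=\ell_\delta,\qquad\Lambda=\ell+\log T,\qquad\gamma=\Big(\frac\Lambda T\Big)^{1/8}.
\]
\CLAW{} spends a fraction $\gamma$ of its budget on a rough model. It uses this model to find the optimal policies and a nearly optimal invariant measure. The remaining samples serve for a linear correction of the margins. The rough model is collected by the regret minimizer \UCRL{} \cite{ucrl}; see \cite{gosprl} for a general treatment of sample collection by optimistic algorithms.

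\begin{algo}[$\CLAW(T,\delta)$]
If $\gamma>1/4$, or if a step below fails or is undefined, output the empty certificate and arbitrary estimates.
\begin{enumerate}
\item \emph{Pilot.} For each $x\in\calX$ in turn, run a fresh copy of \UCRL{} for $T_1=\lfloor\gamma T/(2S)\rfloor$ steps, with the indicator of $x$ as reward and with confidence parameter $\delta/(8S)$. Let $\tilde P$ be the empirical kernel of all these transitions, $n_0$ the least number of visits to a pair, and $\epsilon=\sqrt{2(S+\Lambda)/n_0}$.

\item \emph{Policies.} Run $\JUMP(\tilde P,\gamma)$. Let $H=\max_k\|\tilde G^{\tilde\pi_k}\|$ and $F=6H^3(1+\max_k|\tilde\mu_k|)$. Fail if $\epsilon>1/(2H)$. For each label $j=(k,\pm,s)$ of the returned policies, compute $\tilde\Delta_j$, $\tilde w_j$, the gradients $\tilde f_{j,x}$ at $\tilde\mu_k$, and $\tilde v_j(x)=\Var_{\tilde P_x}(\tilde f_{j,x})$. Let $\tilde B_k^\pm$ be the set of labels $j=(k,\pm,s)$ with $|\tilde\Delta_j(\tilde\mu_k)|\le\gamma$. Define $\tilde\sigma_j$ and $\tilde\sigma$ from these quantities as in Definition~\ref{def:sigma}.

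\item \emph{Design.} Find $\tilde\omega$ that minimizes $\tilde\sigma$, up to an additive error $\gamma$, over the measures in $\Omega(\tilde P)$ whose entries are all at least $\gamma$. Set $n_x=\lceil(1-2\gamma)T\tilde\omega(x)\rceil$.

\item \emph{Sampling.} Play the policy of $\tilde\omega$ until time $T$. Fail if some $x$ is played fewer than $n_x$ times during this step. Let $\hat P_x$ be the empirical law of the first $n_x$ transitions from $x$ in this step.

\item \emph{Estimates.} For each label define the affine function
\[
\hat\Delta_j(\lambda)=\tilde\Delta_j(\lambda)+\sum_x(\hat P_x-\tilde P_x)\tilde f_{j,x}.
\]
For $j\in\tilde B_k^\pm$ let $\hat\nu_j$ be its root. For $s\in\tilde\pi_{k-1}\setminus\tilde\pi_k$ output
\[
\hat\lambda_s=\frac12\Big(\min_{j\in\tilde B_k^-}\hat\nu_j+\max_{j\in\tilde B_k^+}\hat\nu_j\Big).
\]
Output $-\infty$ for the states outside $\tilde\pi_0$ and $+\infty$ for the states of the last policy.

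\item \emph{Certificate.} Let $W_k=[\tilde\mu_k-\gamma^2,\tilde\mu_k+\gamma^2]$ and
\[
V_j=\sum_x\frac{\tilde v_j(x)+3F^2\epsilon}{n_x},\qquad
R_j^\eta=\sqrt{2\ell_\eta V_j}+\frac{4F\ell}{\gamma T}+F\epsilon(\epsilon+\gamma^2).
\]
Let $J_k^\pm$ be the set of $\lambda\in W_k$ such that $\hat\Delta_j(\lambda)\ge R_j^\delta$ for all $j=(k,\pm,s)$, $s\in\calS$. Claim $(\tilde\pi_{k-1},\max J_k^-)$ if $J_k^-\ne\emptyset$, and $(\tilde\pi_k,\min J_k^+)$ if $J_k^+\ne\emptyset$.
\end{enumerate}
\end{algo}

\subsection{Learning time analysis}

We need three lemmas. The first controls the pilot. The second shows that invariant measures are stable and can be realized along a trajectory. Both are proved in Appendix~\ref{app:explore}. We use the usual stack representation: for each pair $x$, and separately for steps 1 and 4, the successive transitions from $x$ are read from an independent i.i.d.\ sequence of law $P_x$. In particular, $\hat P_x$ is defined even when step 4 fails.

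\begin{lemma}\label{lem:pilot}
Let $\M$ be communicating. The probability that $n_0\ge1$ and $\|\tilde P-P\|>\epsilon$ is at most $\delta/4$. If $\gamma^{-7}\ge2\cdot10^5D^4S^3$, then $\epsilon\le8S\sqrt D\,\gamma^{7/2}$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:navigate}
Let $Q$ be a kernel that satisfies \ref{D1} with $2D$ in place of $D$. Let $\omega\in\Omega(Q)$ have all entries at least $\gamma$, let $\|Q'-Q\|\le\epsilon$, and put $\Theta=2SD/\gamma$.
\begin{enumerate}[label=(\roman*)]
\item There is $\omega'\in\Omega(Q')$ with $|\omega'(x)-\omega(x)|\le\Theta\epsilon$ for all $x$.
\item Play the policy of $\omega$ for $n$ steps under $Q'$, from any state. With probability at least $1-\delta/4$, every $x$ is played at least $n\big(\omega(x)-\Theta\epsilon-3\Theta\sqrt{\ell/n}\big)$ times.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:correct}
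Condition on an outcome of the pilot for which $\|\tilde P-P\|\le\epsilon$ and steps 2 and 3 succeed. Then the policies $\tilde\pi_k$ are unichain for $P$. Write $\Delta_j$ for their true margins. For $\eta\in[\delta,1)$, with probability at least $1-\eta/4$,
\begin{equation}\label{eq:correct}
|\hat\Delta_j(\lambda)-\Delta_j(\lambda)|<R_j^\eta\qquad\text{for all }j=(k,\pm,s)\text{ and }\lambda\in W_k.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:perturb} with $\tilde P$ as the base kernel and $P$ as the perturbed one. This gives the first assertion and $\|\tilde f_{j,x}\|\le F$. We decompose
\begin{align*}
\hat\Delta_j(\lambda)-\Delta_j(\lambda)={}&\sum_x(\hat P_x-P_x)\tilde f_{j,x}
+\Big[\tilde\Delta_j(\tilde\mu_k)+\sum_x(P_x-\tilde P_x)\tilde f_{j,x}-\Delta_j(\tilde\mu_k)\Big]\\
&+(\tilde w_j-w_j)(\lambda-\tilde\mu_k).
\end{align*}
By the same lemma, the last two terms are at most $F\epsilon^2$ and $F\epsilon\gamma^2$ in absolute value.

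The first term is a sum of independent centered variables. Since $n_x\ge\gamma T/2$, each of them is bounded by $4F/(\gamma T)$. By \eqref{eq:var}, the total variance is at most $V_j$. By Bernstein's inequality, this term exceeds $\sqrt{2\ell_\eta V_j}+\frac23\cdot\frac{4F\ell_\eta}{\gamma T}$ in absolute value with probability at most $2e^{-\ell_\eta}$. There are at most $2S^2$ labels, and $4S^2e^{-\ell_\eta}=\eta/4$.
\end{proof}

We can now state the main result. Taking $\eta=\delta$ gives \eqref{eq:intro}.

\begin{theorem}\label{th:main}
For all $T$ and $\delta$, $\CLAW(T,\delta)$ is $\delta$-sound. Moreover, there is an absolute constant $c$ with the following property. Let $\M$ be communicating and indexable, let $T\ge\Gamma^c\ell$, and let $\eta\in[\delta,1)$. With probability at least $1-\eta$, the infinite indices are returned exactly, the estimates have the same order and the same ties as the indices, and
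\begin{align}
\max_{s:\ |\lambda_s|<\infty}|\hat\lambda_s-\lambda_s|&\le\sigma_*z_\eta+\Gamma^c(\ell/T)^{3/5},\label{eq:error}\\
\rad&\le\sigma_*(z_\delta+z_\eta)+\Gamma^c(\ell/T)^{3/5}.\label{eq:radius}
\end{align}
\end{theorem}

\begin{proof}
\emph{Soundness.} Apply Lemmas~\ref{lem:pilot} and~\ref{lem:correct} with $\eta=\delta$. Outside an event of probability at most $\delta/2$, every claim concerns a unichain policy whose true margins are positive at the claimed penalty. Such a claim is true by Lemma~\ref{lem:unique}.

\emph{Conventions.} In the rest of this proof, $a\lesssim b$ and $a=O_\Gamma(b)$ mean that $|a|\le\Gamma^{c'}b$ for an absolute constant $c'$. As $\Gamma\ge2$, this absorbs numerical factors. We have $\Lambda\le\ell(2+\log(T/\ell))$, and therefore
\begin{equation}\label{eq:gamma}
\gamma^5\lesssim(\ell/T)^{3/5},\qquad z_\eta\le z_\delta\le\sqrt2\,\gamma^4 .
\end{equation}
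So a large $c$ makes $\gamma$ smaller than any prescribed power of $1/\Gamma$. We use this a fixed number of times to pass from $a\lesssim\gamma^p$ to $a\le\gamma^q$ when $q<p$. It suffices to prove \eqref{eq:error} and \eqref{eq:radius} with a remainder $O_\Gamma(\gamma^5)$.

\emph{The pilot finds the critical labels.} By Lemma~\ref{lem:pilot}, with probability at least $1-\delta/2$ we have $\|\tilde P-P\|\le\epsilon\lesssim\gamma^{7/2}$. Condition on such an outcome. By Theorem~\ref{th:jump}, \JUMP{} returns $\pi_0,\dots,\pi_K$ and $|\tilde\mu_k-\mu_k|\lesssim\epsilon$. In particular $\mu_k\in W_k$. Lemma~\ref{lem:perturb} gives $H\le2\Gamma$, so the test on $\epsilon$ is passed and $F\lesssim1$. It also gives
\[
|\tilde w_j-w_j|+|\tilde\Delta_j(\tilde\mu_k)-\Delta_j(\mu_k)|+\|\tilde f_{j,x}-f_{j,x}\|\lesssim\epsilon .
\]
Each $\Delta_j(\mu_k)$ is zero or at least $1/\Gamma$, so $\tilde B_k^\pm=B_k^\pm$. For a critical label, $\tilde w_j$ has the sign of $w_j$ and $|\tilde w_j|\ge1/(2\Gamma)$. With \eqref{eq:var} we get $|\tilde v_j(x)/\tilde w_j^2-v_j(x)/w_j^2|\lesssim\epsilon$. Since $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
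\begin{equation}\label{eq:sigmaclose}
|\tilde\sigma(\omega)-\sigma(\omega)|\lesssim\sqrt{\epsilon/\gamma}\lesssim\gamma\qquad\text{whenever }\omega\ge\gamma .
\end{equation}

\emph{The design is nearly optimal.} By \ref{D2} and Lemma~\ref{lem:perturb}(i), $\sigma_*\le\sigma(\omega^\circ)\lesssim1$. Choose a positive $\omega\in\Omega(P)$ with $\sigma(\omega)\le\sigma_*+\gamma$. Put $\kappa=8SD\gamma\le1/2$ and $\omega^1=(1-\kappa)\omega+\kappa\omega^\circ$, so that $\omega^1\ge2\gamma$. Since $\Theta\epsilon\lesssim\gamma^{5/2}$, Lemma~\ref{lem:navigate}(i) gives $\omega^2\in\Omega(\tilde P)$ with
\[
\omega^2\ge\omega^1-\gamma^2\ge(1-\gamma)\omega^1\ge\gamma .
\]
Thus $\omega^2$ is feasible in step 3, and $\sigma(\omega^2)\le\sigma(\omega)/\sqrt{(1-\gamma)(1-\kappa)}$. By \eqref{eq:sigmaclose},
\begin{equation}\label{eq:design}
\tilde\sigma(\tilde\omega)\le\tilde\sigma(\omega^2)+\gamma\le\sigma_*+O_\Gamma(\gamma).
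\end{equation}

\emph{The samples are collected.} The kernel $\tilde P$ satisfies \ref{D1} with $2D$, and step 4 lasts $n\ge(1-\gamma)T$ steps. Moreover $\Theta\epsilon+3\Theta\sqrt{\ell/n}\lesssim\gamma^{5/2}$, so this quantity is at most $\gamma^2\le\gamma\tilde\omega(x)$. Apply Lemma~\ref{lem:navigate}(ii) with $Q=\tilde P$ and $Q'=P$. With probability at least $1-\delta/4$, each $x$ is played at least $(1-\gamma)^2T\tilde\omega(x)$ times. The count is an integer, so it is at least $n_x$.

From now on assume this event and \eqref{eq:correct}. The total probability that we have discarded is at most $3\delta/4+\eta/4\le\eta$.

\emph{The estimates.} For a critical label let $\rho_j^\eta=R_j^\eta/|\tilde w_j|$. Since $\ell/(\gamma T)\le\gamma^7$,
\[
\rho_j^\eta\le\frac{\tilde\sigma_j(\tilde\omega)z_\eta}{\sqrt{1-2\gamma}}+O_\Gamma\Big(\sqrt{\epsilon\gamma^7}+\gamma^7+\epsilon(\epsilon+\gamma^2)\Big).
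\]
The last term is $O_\Gamma(\gamma^5)$. Together with \eqref{eq:gamma} and \eqref{eq:design}, this gives
\begin{equation}\label{eq:rho}
\Phi[\rho_j^\eta]\le\sigma_*z_\eta+O_\Gamma(\gamma^5),\qquad\text{and likewise}\qquad\Phi[\rho_j^\delta]\le\sigma_*z_\delta+O_\Gamma(\gamma^5).
\end{equation}
As $\Delta_j(\mu_k)=0$ and $\hat\Delta_j$ has slope $\tilde w_j$, \eqref{eq:correct} at $\lambda=\mu_k$ gives $|\hat\nu_j-\mu_k|\le\rho_j^\eta$. So every finite index is estimated within $\Phi[\rho_j^\eta]$, which proves \eqref{eq:error}. This error is $O_\Gamma(\gamma^4)$, hence less than half of any gap. The returned policies are the true ones, so the order, the ties and the infinite indices are correct.

\emph{The radius.} Every label has $V_j\lesssim1/(\gamma T)$, so $R_j^\eta\le R_j^\delta\lesssim\gamma^{7/2}$. If $j$ is not critical, then $\Delta_j\ge1/\Gamma-6\Gamma\gamma^2\ge2R_j^\delta$ on $W_k$, so the constraint $\hat\Delta_j\ge R_j^\delta$ holds on all of $W_k$. For $j\in B_k^+$ the constraint reads $\lambda\ge\hat\nu_j+\rho_j^\delta$, and for $j\in B_k^-$ it reads $\lambda\le\hat\nu_j-\rho_j^\delta$. These thresholds are within $O_\Gamma(\gamma^{7/2})$ of $\tilde\mu_k$, so they lie in $W_k$. Hence both sets $J_k^\pm$ are nonempty, and
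\[
\min J_k^+\le\mu_k+\max_{j\in B_k^+}(\rho_j^\eta+\rho_j^\delta),\qquad
\max J_k^-\ge\mu_k-\max_{j\in B_k^-}(\rho_j^\eta+\rho_j^\delta).
\]
If $\lambda_s=\mu_k$, then $U_s\le\min J_k^+$ and $L_s\ge\max J_k^-$. Therefore $\rad\le\Phi[\rho_j^\eta]+\Phi[\rho_j^\delta]$, and \eqref{eq:rho} gives \eqref{eq:radius}.
\end{proof}

\BLINQ{} takes neither $T$ nor $\delta$ as input. We can dispense with both, at the price of a factor $2$ and a longer burn-in time.

\begin{corollary}\label{cor:anytime}
Run $\CLAW(T,e^{-T^{1/10}})$ for $T=1,2,4,\dots$ in succession, and at time $t$ report the estimates of the last completed run. There is an absolute constant $c$ such that, for every communicating indexable arm, every $\eta\in(0,1)$ and every $t\ge\Gamma^c\ell_\eta^{10}$, with probability at least $1-\eta$ the infinite indices are exact and the others have error at most $2\sigma_*\sqrt{2\ell_\eta/t}+\Gamma^ct^{-27/50}$.
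\end{corollary}

\begin{proof}
The last completed run has $T\ge t/4$. Its level satisfies $\delta\le\eta$ and $\ell=\log(16S^2)+T^{1/10}$. Apply Theorem~\ref{th:main} to this run, conditionally on its initial state.
\end{proof}

\section{Optimality of the constant $\sigma_*$}\label{sec:lower}

Let $\omega^{\rm u}\in\Omega(P)$ be the stationary law of the pairs under uniformly random actions. It is unique and positive because the arm is communicating. We write $\PP_Q$ for the law of the interaction under a kernel $Q$.

\begin{theorem}\label{th:lower}
Let $\M$ be communicating and indexable with $\sigma_*>0$, and let $\theta\in(0,1)$. There are $\delta_0,C>0$, depending only on $\M$ and $\theta$, such that the following holds for $\delta\le\delta_0$ and $T\ge C\log(1/\delta)$, with
\[
\zeta=(1-\theta)\,\sigma_*\sqrt{2\log(1/\delta)/T}.
\]
\begin{enumerate}[label=(\roman*)]
\item Every $\delta$-sound learner has $\PP_P(\rad\le\zeta)\le\theta$.
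\item Suppose that $K=S$. For every learner, sound or not, there is an indexable kernel $Q$ with the same support as $P$ and with $\|Q-P\|\le C\sqrt{\log(1/\delta)/T}$ such that
\[
\PP_Q\big(\max_s|\hat\lambda_s-\lambda_s(Q)|>\zeta\big)>\delta .
\]
\item For learners that play uniformly random actions, (i) and (ii) hold with $\sigma(\omega^{\rm u})$ in place of $\sigma_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa=\theta/3$, $\ell_0=\log(1/\delta)$ and $z=\sqrt{2\ell_0/T}$. Here the constants in $O(\cdot)$ depend only on $\M$ and $\theta$. By the choice of $C$ and $\delta_0$, we may take $z$, $1/\ell_0$ and $1/T$ as small as we wish. Let $N(x)$ be the number of times that $x$ is played.

\emph{Reduction to finitely many allocations.} For $\omega\in\Omega(P)$ let $\bar\omega=\omega+\kappa\omega^\circ$. Since $\bar\omega/(1+\kappa)$ is a positive invariant measure, $\sigma(\bar\omega)\ge(1-\kappa)\sigma_*$. The open sets $\{q\in\mathbb R^\calX:q<\bar\omega\}$ cover the compact set $\Omega(P)$. Fix a finite subcover, and let $\mathcal N$ be the corresponding set of vectors $\bar\omega$. Let $A_{\bar\omega}$ be the event $\{N\le T\bar\omega\}$.

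The function $\psi(q)=\sum_s|\sum_xq(x)P_x(s)-q(s,0)-q(s,1)|$ is continuous on the simplex and vanishes only on $\Omega(P)$. So it is bounded away from zero outside the subcover. For $q=N$, the expression inside each absolute value differs by at most $1$ from a martingale with $T$ increments bounded by $1$. Hence $\mathbb E_P\psi(N/T)\le S(\sqrt T+1)/T$. By Markov's inequality, for every learner,
\begin{equation}\label{eq:cover}
\PP_P\Big(\bigcup_{\bar\omega\in\mathcal N}A_{\bar\omega}\Big)\ge1-O(T^{-1/2}).
\end{equation}

\emph{Two alternatives for each allocation.} Fix $\bar\omega\in\mathcal N$. Choose $k$ and $j^\pm\in B_k^\pm$ with $\sigma_{j^-}(\bar\omega)+\sigma_{j^+}(\bar\omega)=2\sigma(\bar\omega)$. Fix a sign, and write $j=j^\pm$ and $\sigma_j=\sigma_j(\bar\omega)$. If $\sigma_j=0$, let $Q^\pm=P$. Otherwise let
\[
Q^\pm_x(y)=P_x(y)\Big(1-\tau\,\frac{f_{j,x}(y)-P_xf_{j,x}}{\bar\omega(x)}\Big),\qquad\tau=\frac{(1-\kappa)z}{|w_j|\sigma_j}.
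\]
This is a kernel with the same support as $P$, at distance $O(z)$ from $P$. In both cases,
\[
\sum_x(Q_x^\pm-P_x)f_{j,x}=-(1-\kappa)|w_j|\sigma_jz .
\]
Let $\nu^\pm$ be the root of the margin of label $j^\pm$ under $Q^\pm$. By Lemma~\ref{lem:perturb} and the signs in Lemma~\ref{lem:structure}, $\nu^\pm=\mu_k\pm(1-\kappa)\sigma_{j^\pm}z+O(z^2)$. Therefore
\begin{equation}\label{eq:separate}
\nu^+-\nu^-\ge2(1-\kappa)^2\sigma_*z-O(z^2)>2\zeta .
\end{equation}

\emph{Change of measure.} We claim that every event $E$ determined by the interaction and the output satisfies
\begin{equation}\label{eq:change}
\PP_P(E\cap A_{\bar\omega})\le\delta^{-1+\kappa/2}\,\PP_{Q^\pm}(E)+O(1/\ell_0).
\end{equation}
This is clear if $Q^\pm=P$. Otherwise, the log-likelihood ratio is
\[
Y=\sum_{t}\log\frac{P_{X_t}(S_{t+1})}{Q^\pm_{X_t}(S_{t+1})} .
\]
It is the sum of $\sum_xN(x)\KL(P_x,Q_x^\pm)$ and of a centered martingale with increments $O(z)$, whose variance is therefore $O(Tz^2)=O(\ell_0)$. A Taylor expansion gives $\KL(P_x,Q^\pm_x)=\tau^2v_j(x)/(2\bar\omega(x)^2)+O(z^3)$. So on $A_{\bar\omega}$,
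\[
\sum_xN(x)\KL(P_x,Q_x^\pm)\le\tfrac12T\tau^2w_j^2\sigma_j^2+O(Tz^3)=\big((1-\kappa)^2+O(z)\big)\ell_0\le(1-\kappa)\ell_0 .
\]
By Chebyshev's inequality, the event $A_{\bar\omega}\cap\{Y>(1-\kappa/2)\ell_0\}$ has $\PP_P$-probability $O(1/\ell_0)$. On $\{Y\le(1-\kappa/2)\ell_0\}$ the likelihood ratio is at most $\delta^{-1+\kappa/2}$. This proves \eqref{eq:change}.

Suppose now that for each $\bar\omega\in\mathcal N$ we have events $E_{\bar\omega}^\pm$ with $\PP_{Q^\pm}(E_{\bar\omega}^\pm)\le\delta$. Then \eqref{eq:cover} and \eqref{eq:change} give
\begin{equation}\label{eq:final}
\PP_P\Big(\bigcap_{\bar\omega\in\mathcal N}(E_{\bar\omega}^+\cup E_{\bar\omega}^-)\Big)=O\big(T^{-1/2}+\delta^{\kappa/2}+1/\ell_0\big)\le\theta/2 .
\end{equation}

\emph{Proof of (i).} Let $E_{\bar\omega}^\pm$ be the event that some claim is false for $Q^\pm$. By soundness, \eqref{eq:final} applies. Suppose that all claims are true for $P$ and that $\rad\le\zeta$. Fix $\bar\omega$, its index $k$, and a state with $\lambda_s=\mu_k$. The BO policy is not unique at $\mu_k$, so $L_s<\mu_k<U_s$. Since $2\zeta$ is smaller than every gap, the claims that define $L_s$ and $U_s$ are $(\pi_{k-1},L_s)$ and $(\pi_k,U_s)$.

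By \eqref{eq:separate}, either $U_s\le\nu^+$ or $L_s\ge\nu^-$. In the first case $\pi_k$ has a nonpositive margin at $U_s$ under $Q^+$, so $E_{\bar\omega}^+$ occurs by Lemma~\ref{lem:unique}. In the second case $E_{\bar\omega}^-$ occurs in the same way. Hence $\PP_P(\rad\le\zeta)\le\delta+\theta/2\le\theta$.

\emph{Proof of (ii).} For each $\bar\omega$, let $s$ be the state of index $\mu_k$. By Lemma~\ref{lem:distinct}(ii), $Q^\pm$ is indexable and $\lambda_s(Q^\pm)=\nu^\pm$. Let $E_{\bar\omega}^+=\{\hat\lambda_s\le(\nu^-+\nu^+)/2\}$, and let $E_{\bar\omega}^-$ be its complement. If (ii) failed, \eqref{eq:separate} would give $\PP_{Q^\pm}(E_{\bar\omega}^\pm)\le\delta$ for all $\bar\omega$. This contradicts \eqref{eq:final}, whose left side equals $1$.

\emph{Proof of (iii).} Take $\mathcal N=\{(1+\kappa)\omega^{\rm u}\}$. The ergodic theorem gives \eqref{eq:cover} with $o(1)$ in place of $O(T^{-1/2})$, and the rest of the proof is unchanged.
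\end{proof}

\begin{remark}
Let $\delta\to0$ and $T/\log(1/\delta)\to\infty$. For fixed $\eta$, the right side of \eqref{eq:radius} is $(\sigma_*+o(1))\sqrt{2\log(1/\delta)/T}$, which matches (i). This includes tied indices and multichain arms.

If $K=S$, then \eqref{eq:error} with $\eta=\delta$ matches (ii). Indeed, as $Q\to P$ the diameter stays bounded, and Lemmas~\ref{lem:perturb}, \ref{lem:distinct}(ii) and~\ref{lem:navigate}(i) show that $\Gamma(Q)$ stays bounded and that $\limsup\sigma_*(Q)\le\sigma_*(P)$. So $\sigma_*$ is the exact local minimax constant. The alternatives in (ii) are unichain when $\M$ is, so this lower bound also holds within the class studied in \cite{blinq}.
\end{remark}

\section{Comparison with uniform exploration}\label{sec:example}

\begin{theorem}\label{th:example}
For every $S\ge2$ there is a communicating, unichain and indexable arm with distinct finite indices such that
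\[
\Gamma\le2S^2,\qquad\sigma_*>0,\qquad\sigma(\omega^{\rm u})^2\ge\frac{2^{S+1}}{S+1}\,\sigma_*^2 .
\]
\end{theorem}

On this arm, \CLAW{} reaches precision $\varepsilon\le1$ in $\mathrm{poly}(S)\,\ell/\varepsilon^2$ steps, burn-in included. By Theorem~\ref{th:lower}(iii), any estimator that uses the samples of \BLINQ{} and is accurate near this arm needs at least $(1-o(1))2^{S+1}/(S+1)$ times as many steps as \CLAW{} when $\varepsilon,\delta\to0$.

\begin{proof}
\emph{The arm.} We use a restart problem with a parameter $p\in(0,1]$. Let $n=S-1$, $\beta=1/(2S^2)$ and
\[
d_i=\frac{n-i}{S^2}\quad(i<n),\qquad d_n=\frac\beta{p+(1-p)S},\qquad m_i=\sum_{l<i}d_l .
\]
Note that $d_i-d_{i+1}\ge\beta$. The active action in state $i$ earns $m_i$ and leads to $0$. The passive action in $i<n$ earns $0$ and leads to $i+1$. The passive action in $n$ earns $\beta$, stays in $n$ with probability $p$, and otherwise leads to $0$. The arm is communicating with $D\le S$.

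\emph{Its indices.} The policies $\pi_k=\{k,\dots,n\}$, $0\le k\le S$, are unichain. For $k\le n$, the gain of $\pi_k$ is $g=(m_k-\lambda)/(k+1)$. A bias is given by $b_i=ig$ for $i\le k$ and $b_i=m_i-\lambda-g$ for $i\ge k$. The margins are
\[
\Delta_i^{\pi_k}(\lambda)=
\begin{cases}
\sum_{l=i}^{k-1}(d_l-g)&\text{if }i<k,\\
g-d_i&\text{if }k\le i<n,\\
(1-p)(m_n-\lambda)+pg-\beta&\text{if }i=n.
\end{cases}
\]
At $\lambda_k:=m_k-(k+1)d_k$ we have $g=d_k$. The margin of state $k$ is then zero, and all others are at least $\beta$. For $i=n>k$, this uses $m_n-\lambda_k\ge d_k\ge2\beta$. Moreover $\lambda_{k+1}-\lambda_k=(k+2)(d_k-d_{k+1})\ge\beta$. By Lemma~\ref{lem:distinct}(i), the arm is indexable with indices $\lambda_k$, and $\pi_{k+1}$ has the same margins as $\pi_k$ at $\lambda_k$.

\emph{Its condition number.} Now take $p=1/2$. Under every policy, state $0$ is reached in at most $S$ steps on average. So the arm is unichain. If $b=G^\pi h$ with $\|h\|\le1$, then $|b_0|\le1$ and $|b_i-b_0|\le2S$, so $\|G^\pi\|\le2S+1$. We have $|\lambda_k|\le1$. The critical slopes are at least $1/S$ in absolute value, by the formulas above and because the margins of $\emptyset$ have slope $1$. Hence $\Gamma\le2S^2$.

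\emph{Its complexity.} Only the pair $x^*=(n,0)$ has a random transition, so $\sigma(\omega)^2=\alpha/\omega(x^*)$ for a constant $\alpha$. For the critical label $(S,-,n)$ we have $u(x^*)=-1$ and $b_n-b_0=nd_n\ne0$. Thus $\sigma_*^2\ge\alpha>0$. The passive policy plays $x^*$ with frequency $2/(S+1)$. Its stationary law is a limit of positive invariant measures, so $\sigma_*^2\le\alpha(S+1)/2$. Under uniform actions, the stationary law of the states is proportional to $2^{-i}$ for $i<n$ and to $\frac43\,2^{-n}$ for $i=n$. This gives $1/\omega^{\rm u}(x^*)=3\cdot2^n-1\ge2^S$.
\end{proof}

\begin{remark}
For $p=1$ the same arm is communicating and indexable, but the policy $\{0\}$ has two absorbing states. By Lemma~\ref{lem:distinct}(ii), this remains true after any small change to the transitions other than those of $(0,1)$ and $(n,0)$. These arms are covered by Theorem~\ref{th:main} and are outside the scope of \cite{blinq}.
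\end{remark}

\section{Conclusion}

The Whittle indices of any communicating indexable arm can be learned and certified from one trajectory, and the first-order cost of certification is exactly $2\sigma_*^2\log(1/\delta)/\varepsilon^2$. Neither the unichain property nor the indexability of the estimated model is needed.

Some questions remain. When indices are tied or infinite, our lower bound concerns certificates only, and we do not know the best constant for point estimates that need only be accurate on indexable arms. We attain the sharp constant when $T$ is known, and we lose a factor $2$ otherwise. We have not optimized the exponents $c$ and $3/5$ or tested \CLAW{} numerically, and its tuning is meant for the analysis. Finally, we have not addressed the question of regret with many arms, which is also raised in \cite{blinq}.

\appendix

\section{Proof of Lemma~\ref{lem:perturb}: perturbation of the margins}\label{app:perturb}

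We use the standard resolvent argument for Markov chains \cite{schweitzer}. Let $E=Q-P$, so that $A'=A-E^\pi$ and $\|GE^\pi\|\le1/2$. The Neumann series shows that $A'$ is invertible, so $\pi$ is unichain for $Q$, and that $\|G'\|\le2H$. From $G'-G=G'E^\pi G$ we get $\|G'-G\|\le2H^2\epsilon$ and
\[
b'-b=G'E^\pi b,\qquad\|b\|\le H(1+|\lambda|),\qquad\|b'-b\|\le2H^2(1+|\lambda|)\epsilon .
\]
The slope of $b$ in $\lambda$ has norm at most $H$, so $|w|\le1+2H\le3H$. The definition of $u$ gives
\[
\|u\|_1\le2+2H\le4H,\qquad\|u'\|_1\le2+4H\le6H,\qquad\|u'-u\|_1\le2\|G'-G\|+2H\epsilon\le6H^2\epsilon .
\]
These bounds imply (i). They also imply the bound on $f_x'-f_x=(u'(x)-u(x))b+u'(x)(b'-b)$.

Finally, we have the exact identity
\[
\Delta'-\Delta=(E_{x_s}-E_{\bar x_s})b+(Q_{x_s}-Q_{\bar x_s})G'E^\pi b=\sum_xu'(x)E_xb .
\]
Bounding this sum and its slope in $\lambda$ gives the rest of (ii). Replacing $u'$ by $u$ changes the sum by at most $\|u'-u\|_1\epsilon\|b\|$, which gives (iii). \qed

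\section{Proof of Lemma~\ref{lem:distinct}: arms with distinct indices}\label{app:distinct}

(i) The vector $b^{\pi_{k-1}}(\mu_k)$ solves \eqref{eq:bellman} at $\mu_k$, and its greedy policies are exactly $\pi_{k-1}$ and $\pi_k$. By Lemma~\ref{lem:unique}(i), these are the only BO policies at $\mu_k$. The same vector is a bias of $\pi_k$, so the two policies have the same margins at $\mu_k$.

For $0<k<S$, each margin of $\pi_k$ is nonnegative at $\mu_k$ and at $\mu_{k+1}$. It is positive at one of them at least, because $s_k\ne s_{k+1}$. So it is positive in between. The margins of $\calS$ have slope $-1$ and those of $\emptyset$ have slope $1$, so they are positive on $(-\infty,\mu_1)$ and on $(\mu_S,\infty)$ respectively. By Lemma~\ref{lem:unique}(ii), we have now listed the BO policies at every penalty, and the claim follows.

(ii) By Lemma~\ref{lem:structure}, the hypothesis of (i) holds for $P$, and the vanishing margins have nonzero slopes. For $Q$ near $P$, the arm is communicating by \ref{D1}. By Lemma~\ref{lem:perturb}, the policies $\pi_k$ remain unichain and their margins depend continuously on $Q$. So the roots of $\Delta_{s_k}^{\pi_{k-1}}$ remain strictly increasing in $k$, and the other margins remain positive at these roots. Apply (i) to $Q$. \qed

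\section{Proofs of Lemmas~\ref{lem:pilot} and~\ref{lem:navigate}: exploration}\label{app:explore}

\subsection{Lemma~\ref{lem:pilot}: accuracy of the pilot}

Let $\hat p$ be the empirical law of $n$ independent samples from a law $p$ on $\calS$. We have $\|\hat p-p\|_1=2\max_A(\hat p(A)-p(A))$, so Hoeffding's inequality gives $\PP(\|\hat p-p\|_1>t)\le2^Se^{-nt^2/2}$. Take $t=\sqrt{2(S+\Lambda)/n}$ and a union bound over the $2S$ stacks and over $n\le T$. The total probability is at most $2STe^{-\Lambda}\le\delta/4$. This proves the first assertion.

For the second we use the following result \cite[Theorem 2]{ucrl}. Consider an MDP with $S$ states, two actions, rewards in $[0,1]$, diameter $D$ and optimal gain $g$. For any initial state and any $T_1>1$, with probability at least $1-\delta'$, \UCRL{} with confidence parameter $\delta'$ collects in $T_1$ steps a reward of at least
\[
T_1g-34DS\sqrt{2T_1\log(T_1/\delta')}.
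\]
The algorithm does not need to know $D$.

Here $\delta'=\delta/(8S)$, so $\log(T_1/\delta')\le\Lambda$, and $g\ge1/(2D)$ by \ref{D2}. The hypothesis gives
\[
T_1\ge\frac{\gamma T}{4S}=\frac{\Lambda\gamma^{-7}}{4S}\ge2\cdot136^2D^4S^2\Lambda,
\]
so $34DS\sqrt{2T_1\Lambda}\le T_1/(4D)$. Take a union bound over the $2S$ runs. With probability at least $1-\delta/4$ we have $n_0\ge T_1/(4D)\ge\gamma T/(16SD)$. Then $\epsilon^2\le4S\Lambda/n_0\le64S^2D\gamma^7$. \qed

\subsection{Lemma~\ref{lem:navigate}: realizing an invariant measure}

Let $\bar Q$ and $\bar Q'$ be the state transition matrices of the policy of $\omega$ under $Q$ and $Q'$. Then $\bar Q$ is irreducible, with stationary law $\varphi(s)=\omega(s,0)+\omega(s,1)$. Fix a pair $x$, and let $\chi_s$ be the probability that the policy plays $x$ when it is in state $s$. Since $\varphi\chi=\omega(x)$, there is a vector $h$ with
\[
h-\bar Qh=\chi-\omega(x)\one,\qquad\min h=0 .
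\]

We first show that $\|h\|\le\Theta$. Let $t<t'$ be consecutive values of $h$, let $A=\{s:h_s\ge t'\}$, and let $\Psi(s,s')=\varphi(s)\bar Q(s,s')$. By stationarity and the hypotheses, $\Psi(A^c\times A)=\Psi(A\times A^c)\ge\gamma/(2D)$. Therefore
\[
1\ge\sum_{s\in A}\varphi(s)(h-\bar Qh)_s
=\sum_{s\notin A,\,s'\in A}\Psi(s,s')h_{s'}-\sum_{s\in A,\,s'\notin A}\Psi(s,s')h_{s'}
\ge\frac\gamma{2D}(t'-t).
\]
There are fewer than $S$ such gaps, so $\|h\|\le\Theta$.

(i) Let $\varphi'$ be a stationary law of $\bar Q'$, chosen independently of $x$, and let $\omega'\in\Omega(Q')$ be the associated law of the pairs. Then
\[
\omega'(x)-\omega(x)=\varphi'(h-\bar Qh)=\varphi'(\bar Q'-\bar Q)h,
\]
which is at most $\Theta\epsilon$ in absolute value.

(ii) Let $Z_t=\one\{X_t=x\}-\omega(x)+h_{S_{t+1}}-h_{S_t}$. Given the past up to $S_t$, this variable lies in an interval of length $\Theta+1$ and has mean $((\bar Q'-\bar Q)h)_{S_t}\ge-\Theta\epsilon$. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\ell}$, the sum of $Z_t$ over the $n$ steps is at least $-n\Theta\epsilon-(\Theta+1)\sqrt{n\ell/2}$. The terms in $h$ telescope to at most $\Theta$. So $x$ is played at least $n\omega(x)-n\Theta\epsilon-3\Theta\sqrt{n\ell}$ times. A union bound over $x$ ends the proof, since $2Se^{-\ell}\le\delta/4$. \qed

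\end{document}
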